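# Sharp Limits on Parameter Tuning for the Local Error Bounds of the Chi–Wan–Hao Merit Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi, Wan, and Hao introduced a class of merit functions $\psi_{\tau_1,\tau_2}$ for the second-order cone complementarity problem (SOCCP) and proved an error bound whose exponent is the same for all parameters. We determine how much the parameters can change the best local exponent at an isolated solution of a problem with continuously differentiable data. Write this exponent as $1/(2p)$. The order $p$ does not depend on $\tau_1$, and under the joint uniform Cartesian $P$-property it does not depend on $\tau_2$ either. However, for monotone linear problems with a symmetric matrix and two three-dimensional cones, $p$ can drop from 4 to 3 at any prescribed value of $\tau_2$. We also characterize the nonconstant functions $\tau_2\mapsto p$ that occur for nonlinear problems. For monotone problems in standard form, they are exactly the nonincreasing functions with $\inf p\ge2$ and $\sup p\le\inf p+1$. Under the joint Cartesian $P$-property, the last condition becomes $\sup p\le2\inf p$.

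## 1. Introduction

Let $F,G:R^n\to R^n$ be continuously differentiable, and let $K=K^{n_1}\times\cdots\times K^{n_m}\subset R^n$ be a product of second-order cones

$$K^{k}:=\{(x_0;\bar x)\in R\times R^{k-1}:x_0\ge\|\bar x\|\}.$$

The second-order cone complementarity problem (SOCCP) asks for $\zeta\in R^n$ with

$$F(\zeta)\in K,\qquad G(\zeta)\in K,\qquad\langle F(\zeta),G(\zeta)\rangle=0.\tag{1}$$

One way to solve (1) is to minimize a merit function. Chi, Wan, and Hao [1] proposed $f(\zeta):=\psi_{\tau_1,\tau_2}(F(\zeta),G(\zeta))$, where $\tau_1>0$, $\tau_2\in(0,4)$, and

$$\psi_{\tau_1,\tau_2}(x,y):=\frac{\tau_1}{2}\|(x\circ y)_+\|^2+\frac12\|\phi_{\tau_2}(x,y)_+\|^2,\tag{2}$$

$$\phi_\tau(x,y):=\sqrt{x^2+y^2+(\tau-2)(x\circ y)}-x-y.\tag{3}$$

Here $\circ$ is the Jordan product and $(\cdot)_+$ is the projection onto $K$. The functions $\phi_\tau$ are due to Kanzow and Kleinmichel [2] on the orthant and to Chen and Pan [3] on second-order cones. The case $(\tau_1,\tau_2)=(1,2)$ of (2) is due to Chen [4].

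Under the joint uniform Cartesian $P$-property, [1, Proposition 10] gives $\|\zeta-\zeta^*\|^2\le Cf(\zeta)^{1/2}$ whenever $\zeta^*$ solves (1). The parameters enter only through $C$. The experiments in [1], on monotone linear problems over one cone, also show almost no dependence on them.

Related work suggests that the choice of complementarity function affects only constants. The Fischer–Burmeister function $\phi_2$ has the same growth as the natural residual $\phi_{\rm NR}(x,y):=x-(x-y)_+$, both on the orthant [5] and on symmetric cones [6]. These results concern the whole vector $\phi_2$, whereas (2) keeps only a projection. We know of no earlier comparison of the projected functions for different values of $\tau$.

We ask how far the exponent in [1] can be improved by choosing the parameters. Let $\zeta^*$ be an isolated solution of (1). Its *growth order* is

$$p(\tau_2):=\inf\{\nu>0:\ \|\zeta-\zeta^*\|^\nu\le Cf(\zeta)^{1/2}\text{ near }\zeta^*\text{ for some }C\},\tag{4}$$

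with $\inf\emptyset=\infty$. It clearly does not depend on $\tau_1$. We call (1) *monotone* if $F(\zeta)=\zeta$ and $G$ is monotone on $R^n$. Our results are as follows.

(i) Under the joint uniform Cartesian $P$-property, $p\equiv1$ at a strictly complementary solution and $p\equiv2$ otherwise. The order is also constant for monotone problems over one cone.

(ii) For each $\tau^*\in(0,4)$, there is a monotone linear problem on $K^3\times K^3$, with a symmetric matrix, for which $p=4$ on $(0,\tau^*)$ and $p=3$ on $(\tau^*,4)$.

(iii) A nonconstant function is the growth order of a monotone problem exactly when it is nonincreasing, $\inf p\ge2$, and $\sup p\le\inf p+1$. For the joint Cartesian $P$-property, the last condition becomes $\sup p\le2\inf p$.

Thus the largest factor by which tuning can improve the exponent is exactly $1$ under the hypothesis of [1], exactly $3/2$ for monotone problems, and exactly $2$ in general.

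Section 2 collects basic estimates. Section 3 shows that the class (2) is strictly ordered by $\tau_2$ when $K$ is not polyhedral. Section 4 proves the restrictions on $p$, Section 5 shows that they are sharp, and Section 6 concludes.

We write $x\preceq y$ if $y-x\in K$ and $x\prec y$ if $y-x\in\operatorname{int}K$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the data, the parameters, and the neighborhood considered, but not on the point.

## 2. Preliminaries

On one cone, $x\circ y=(\langle x,y\rangle;x_0\bar y+y_0\bar x)$, with unit $e=(1;0)$. The spectral values of $x$ are $x_0\pm\|\bar x\|$. Its spectral vectors are $\frac12(1;\pm\bar x/\|\bar x\|)$, with any unit vector in place of $\bar x/\|\bar x\|$ if $\bar x=0$. In dimension one the only spectral vector is $1$. On a product of cones these operations act blockwise.

It is convenient to put $[a,u,b]:=(\frac{a+b}2;\frac{a-b}2,u)$. This vector lies in the cone exactly when $a,b\ge0$ and $ab\ge\|u\|^2$. Moreover,

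$$[a,u,b]\circ[a',u',b']=\Big[aa'+u^Tu',\ \tfrac{a+b}2u'+\tfrac{a'+b'}2u,\ bb'+u^Tu'\Big],\tag{5}$$

$$[a,u,b]\preceq\varepsilon e\ \text{ and }\ a,b\ge-\varepsilon\quad\Longrightarrow\quad|a|,|b|\le\varepsilon,\quad\|u\|\le2\varepsilon.\tag{6}$$

A pair $x,y\in K$ with $\langle x,y\rangle=0$ is *complementary*, and then $x\circ y=0$. It is *strictly complementary* if also $x+y\succ0$. Two complementary pairs satisfy

$$\langle x_i-x_i',y_i-y_i'\rangle\le0\quad\text{in every block }i.\tag{7}$$

For arbitrary $x,y$, the vectors $\hat x:=(x-y)_+$ and $\hat y:=(y-x)_+$ are complementary, and

$$x-\hat x=y-\hat y=\phi_{\rm NR}(x,y).\tag{8}$$

**Lemma 1** (see [7, 8]). *If $z\in K$ and $z^2\succeq v^2$, then $z\succeq v$. The mapping $(v,w)\mapsto\sqrt{v^2+w^2}$ is globally Lipschitz continuous.*

The square root $z_\tau$ in (3) satisfies

$$z_\tau^2=(x+y)^2-(4-\tau)(x\circ y)=\Big(y+\frac{\tau-2}2x\Big)^2+\frac{\tau(4-\tau)}4x^2.\tag{9}$$

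By Lemma 1, $\phi_\tau$ is therefore Lipschitz continuous, and

$$\phi_\tau(x,y)\succeq-\frac{4-\tau}2x,\qquad\phi_\tau(x,y)\succeq-\frac{4-\tau}2y,\tag{10}$$

$$x+y\in K\ \text{ and }\ x\circ y\in K\quad\Longrightarrow\quad\phi_\tau(x,y)\preceq0.\tag{11}$$

We use (10) in place of [1, Lemma 4], whose printed constant is too large for $\tau>3$ (take scalars $x=-1$ and $y\to\infty$).

Define

$$r_\tau:=\|(x\circ y)_+\|+\|\phi_\tau(x,y)_+\|,\qquad r_{\rm NR}:=\|\phi_{\rm NR}(x,y)\|.$$

We write $r_\tau(\zeta)$ and $r_{\rm NR}(\zeta)$ for their values at $(F(\zeta),G(\zeta))$. In (4), $f^{1/2}$ may be replaced by $r_{\tau_2}$. Replacing it by $r_{\rm NR}$ defines a number $p_{\rm NR}$. All these orders are at least 1, because the residuals are locally Lipschitz continuous.

**Lemma 2.** *Let $\sigma,\tau\in(0,4)$. On bounded sets of pairs $(x,y)$, the following hold.*

(i) *$x\succeq-Cr_\tau e$, $\ y\succeq-Cr_\tau e$, and $x\circ y\preceq Cr_\tau e$.*

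(ii) *$r_\tau\le Cr_{\rm NR}$ and $r_{\rm NR}^2\le Cr_\tau$.*

(iii) *Near a strictly complementary pair, $r_{\rm NR}\le Cr_\tau$.*

(iv) *Let $m=1$. If $n\le2$, or if $(x,y)$ is near a complementary pair $(x^*,y^*)\ne(0,0)$, then $r_\sigma\le Cr_\tau$.*

*Proof.* Part (i) follows from (10) and $v\preceq v_+$.

(ii) The function $r_\tau$ is Lipschitz continuous on bounded sets and vanishes at $(\hat x,\hat y)$. This gives the first inequality. By (8) and (i),

$$r_{\rm NR}^2=\langle x-\hat x,y-\hat y\rangle=\langle x,y\rangle-\langle x,\hat y\rangle-\langle\hat x,y\rangle\le Cr_\tau.$$

(iii) Work in one block and put $w=\phi_{\rm NR}(x,y)$, so that $x\circ y=(\hat x+\hat y)\circ w+w^2$. Let $\lambda$ be the largest spectral value of $w$, with spectral vector $c$. Then

$$\lambda\langle\hat x+\hat y,c\rangle\le\langle x\circ y,c\rangle\le Cr_\tau.$$

Since $\hat x+\hat y$ stays near an interior point of the cone, $\lambda\le Cr_\tau$. Each spectral vector $c'$ of $x-y$ is orthogonal to $\hat x$ or to $\hat y$, so $\langle w,c'\rangle\ge-Cr_\tau$ by (8) and (i). Summing over $c'$ gives $w_0\ge-Cr_\tau$. Hence $\|w\|\le Cr_\tau$.

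(iv) By Lipschitz continuity of $\phi_\sigma$, it suffices to find a pair within distance $Cr_\tau$ of $(x,y)$ to which (11) applies. For $n\le2$, take $(x_+,y_+)$.

For $n\ge3$, assume by symmetry that $x^*\neq0$, so that $x_0$ is bounded away from zero. Rotate the last $n-1$ coordinates so that $x=[a,0,b]$ and $y=[a',u',b']$. Then $x\circ y=[aa',x_0u',bb']$. The numbers $a,b,a',b'$ are bounded and at least $-Cr_\tau$, so $aa',bb'\ge-Cr_\tau$. Now (6) gives $\|u'\|\le Cr_\tau$, and the pair $([a_+,0,b_+],[a'_+,0,b'_+])$ serves. □

**Definition 3** (see [1]). The mappings $F,G$ have the *joint Cartesian $P$-property* if, whenever $\zeta\ne\xi$, some block with $\zeta_i\ne\xi_i$ satisfies

$$\langle F_i(\zeta)-F_i(\xi),G_i(\zeta)-G_i(\xi)\rangle>0.$$

They have the *joint uniform Cartesian $P$-property* if the maximum of these inner products over all blocks is at least a fixed positive multiple of $\|\zeta-\xi\|^2$.

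## 3. Comparison of the Merit Functions

We first show that, up to a constant factor, the merit functions increase with $\tau_2$.

**Proposition 4.** *If $0<\tau<\sigma<4$, then for all $x,y$,*

$$\frac{\phi_\tau(x,y)}{4-\tau}\preceq\frac{\phi_\sigma(x,y)}{4-\sigma},\qquad\frac{\|\phi_\tau(x,y)_+\|}{4-\tau}\le\frac{\|\phi_\sigma(x,y)_+\|}{4-\sigma}.\tag{12}$$

*Proof.* Put $s=x+y$ and $t=(4-\sigma)/(4-\tau)\in(0,1)$. By (9),

$$z_\sigma^2=(1-t)s^2+tz_\tau^2=((1-t)s+tz_\tau)^2+t(1-t)(s-z_\tau)^2.$$

Lemma 1 gives $z_\sigma\succeq(1-t)s+tz_\tau$, which is the first inequality. The second follows because $\|v_+\|=\operatorname{dist}(v,-K)$ is nondecreasing in the cone order. □

The next lemma shows that the comparison is strict for most pairs.

**Lemma 5.** *Let $m=1$ and $0<\tau<\sigma<4$. Suppose that $x_0\ne y_0$ and that $\bar x,\bar y$ are linearly independent. If $\phi_\sigma(x,y)\preceq0$, then $\phi_\tau(x,y)\prec0$.*

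*Proof.* Put $s=x+y$ and $w=x\circ y$. By hypothesis, $\bar s=\bar x+\bar y$ and $\bar w=y_0\bar x+x_0\bar y$ are linearly independent.

Suppose the conclusion fails. By (12),

$$0\preceq-\frac{\phi_\sigma}{4-\sigma}\preceq-\frac{\phi_\tau}{4-\tau},$$

and the last vector is on the boundary of $K$. Boundary rays of $K$ are extreme. Hence $\phi_\tau=-\eta c$ and $\phi_\sigma=-\eta'c$, where $\eta,\eta'\ge0$ and $c=(\frac12;\bar c)$ with $\|\bar c\|=\frac12$. Since $c^2=c$ and $z_\tau=s+\phi_\tau$, (9) gives

$$(4-\tau)w=2\eta\,s\circ c-\eta^2c,\qquad(4-\sigma)w=2\eta'\,s\circ c-\eta'^2c.\tag{13}$$

Both $\eta$ and $\eta'$ are positive, because $w\ne0$.

If $s\circ c$ were a multiple of $c$, then $\bar s$ and $\bar w$ would both be multiples of $\bar c$. Thus $s\circ c$ and $c$ are independent. Comparing coefficients in (13), we obtain

$$\frac{\eta}{4-\tau}=\frac{\eta'}{4-\sigma},\qquad\frac{\eta^2}{4-\tau}=\frac{\eta'^2}{4-\sigma}.$$

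Hence $\eta=\eta'$ and $\tau=\sigma$, a contradiction. □

All our examples use the following objects:

$$A:=\operatorname{diag}(2,2,1),\qquad S_\tau:=\{x\in R^3:\phi_\tau(x,Ax)\preceq0\},$$

$$h(\tau):=\max\{\alpha+\beta:(1;\alpha,\beta)\in S_\tau\}.\tag{14}$$

By (10), $S_\tau$ is a closed cone contained in $K^3$. It contains $x=(1;\frac35,\frac35)$ by (11), since $x+Ax\in K^3$ and $x\circ Ax=(\frac{77}{25};\frac{12}5,\frac95)\in K^3$. So the maximum in (14) exists and is at least $6/5$. For each $\tau$ we fix a maximizer $x^\tau=(1;\alpha,\beta)$.

**Proposition 6.** *The function $h$ is strictly decreasing, and*

$$x^\sigma\in S_\tau\iff\tau\le\sigma.\tag{15}$$

*Consequently, if some $n_i\ge3$ and $\tau<\sigma$, then no inequality $\psi_{\tau_1',\sigma}\le C\psi_{\tau_1,\tau}$ holds near $(0,0)$.*

*Proof.* Write $x^\sigma=(1;\alpha,\beta)$. Since $\alpha^2+\beta^2\le1<\alpha+\beta$, we have $\alpha\beta\ne0$. Thus Lemma 5 applies to $x^\sigma$ and $Ax^\sigma=(2;2\alpha,\beta)$. For $\tau<\sigma$, it shows that $x^\sigma$ is an interior point of $S_\tau$, so $h(\tau)>h(\sigma)$. Conversely, if $\tau>\sigma$, then $h(\tau)<h(\sigma)$ excludes $x^\sigma\in S_\tau$. This proves (15).

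For the last claim, pad $(\varepsilon x^\tau,\varepsilon Ax^\tau)$ with zeros. As $\varepsilon\downarrow0$, the value of $\psi_{\tau_1,\tau}$ is $O(\varepsilon^4)$, while that of $\psi_{\tau_1',\sigma}$ is at least $\varepsilon^2/C$. □

## 4. Error Bounds and Growth Orders

Throughout this section, $\zeta^*$ is an isolated solution of (1).

**Proposition 7.** *The function $p$ is nonincreasing, and $p_{\rm NR}\le p(\tau)\le2p_{\rm NR}$. It is constant unless some block has $n_i\ge3$ and $F_i(\zeta^*)=G_i(\zeta^*)=0$.*

*Proof.* These statements follow, respectively, from Proposition 4, Lemma 2(ii), and Lemma 2(iv) applied to each block. □

To bound $p$ from below we use the central path. Its existence follows from a standard degree argument for weakly univalent mappings (compare [9, 10]).

**Lemma 8.** *Suppose that (1) is monotone or has either property in Definition 3. For all small $\mu>0$ there is a point $\zeta_\mu$, tending to $\zeta^*$ as $\mu\downarrow0$, with*

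$$F(\zeta_\mu)\succ0,\qquad G(\zeta_\mu)=\mu F(\zeta_\mu)^{-1},\qquad r_\tau(\zeta_\mu)=\mu\|e\|\ \text{ for all }\tau.$$

*If $\zeta^*$ is not strictly complementary, then $p(\tau)\ge2$ for all $\tau$.*

*Proof.* Let $H=\phi_{\rm NR}(F,G)$, and take a closed ball about $\zeta^*$ that contains no other solution. Under either property in Definition 3, (7) and (8) show that $H$ is injective. Its degree at $0$ on the ball is therefore $\pm1$. In the monotone case, apply this to $G(\zeta)+\varepsilon(\zeta-\zeta^*)$ and let $\varepsilon\downarrow0$ to get the same conclusion.

The mappings $\frac12\big(F+G-\sqrt{(F-G)^2+4\mu e}\big)$ converge uniformly to $H$. For small $\mu$ they therefore have zeros $\zeta_\mu$ in the ball, and these tend to $\zeta^*$. The values $x=F(\zeta_\mu)$ and $y=G(\zeta_\mu)$ satisfy

$$x+y=\sqrt{(x-y)^2+4\mu e}\succeq2\sqrt\mu\,e.$$

Spectral factorization of $x-y$ gives $x\succ0$ and $y=\mu x^{-1}$. By (11), $r_\tau(\zeta_\mu)=\mu\|e\|$.

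Without strict complementarity, $F(\zeta^*)+G(\zeta^*)$ has a zero spectral value. Local Lipschitz continuity then gives $\sqrt\mu\le C\|\zeta_\mu-\zeta^*\|$, so $p(\tau)\ge2$. □

**Proposition 9.** *Under the joint uniform Cartesian $P$-property, $p\equiv1$ if $\zeta^*$ is strictly complementary, and $p\equiv2$ otherwise.*

*Proof.* Put $w=\phi_{\rm NR}(F(\zeta),G(\zeta))$, $\Delta F=F(\zeta)-F(\zeta^*)$, and $\Delta G=G(\zeta)-G(\zeta^*)$. By (7) and (8), $\langle\Delta F_i-w_i,\Delta G_i-w_i\rangle\le0$. Near $\zeta^*$, it follows that

$$\|\zeta-\zeta^*\|^2\le C\max_i\langle\Delta F_i,\Delta G_i\rangle\le C\|w\|\,\|\zeta-\zeta^*\|.$$

This is the familiar estimate $p_{\rm NR}=1$. Now apply Lemma 2(iii) in the first case, and Proposition 7 and Lemma 8 in the second. □

The first part of the next result uses the proximal argument behind the Brøndsted–Rockafellar property of monotone operators (see [11]).

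**Proposition 10.** *Suppose that (1) is monotone.*

(i) *For every $\tau$, we have $p(\tau)\le p_{\rm NR}+1$.*

(ii) *If $m=1$, then $p$ is constant.*

*Proof.* (i) Assume $p_{\rm NR}<\infty$ and fix $\nu>p_{\rm NR}$. For $\zeta\ne\zeta^*$ near $\zeta^*$, put $d=\|\zeta-\zeta^*\|$ and $r=r_\tau(\zeta)$. Strongly monotone problems are solvable [10]. Hence, for each $\lambda\in(0,1]$, there is a complementary pair $(\xi,y)$ with $y=G(\xi)+\lambda(\xi-\zeta)$.

Monotonicity and (7) give $\langle\xi-\zeta^*,\xi-\zeta\rangle\le0$, so $\|\xi-\zeta^*\|\le d$. In particular, $\xi$ and $y$ are bounded independently of $\lambda$ and $\zeta$. By monotonicity and Lemma 2(i),

$$\lambda\|\xi-\zeta\|^2\le\langle\xi-\zeta,y-G(\zeta)\rangle=\langle\zeta,G(\zeta)\rangle-\langle\xi,G(\zeta)\rangle-\langle\zeta,y\rangle\le C_0r,$$

where $C_0$ does not depend on $\lambda$ or $\zeta$.

If $4C_0r>d^2$, then $d^{\nu+1}\le Cr$ already holds. Otherwise take $\lambda=4C_0r/d^2$. Then $\|\xi-\zeta\|\le d/2$, and so

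$$(d/2)^\nu\le\|\xi-\zeta^*\|^\nu\le Cr_{\rm NR}(\xi)\le C\lambda\|\xi-\zeta\|\le Cr/d.$$

Thus $p(\tau)\le\nu+1$.

(ii) By Proposition 7, we may assume $\zeta^*=G(\zeta^*)=0$. Given a small $\zeta\ne0$, apply Lemma 8 with $\mu=r_\tau(\zeta)$. Monotonicity and Lemma 2(i) give

$$\langle\zeta,G(\zeta_\mu)\rangle\le\langle\zeta,G(\zeta)\rangle+\mu-\langle\zeta_\mu,G(\zeta)\rangle\le C\mu.$$

Also, $\zeta+C\mu e\in K$ and $G(\zeta_\mu)=\mu\zeta_\mu^{-1}\succeq\mu e/(\sqrt2\|\zeta_\mu\|)$. Therefore $\|\zeta\|\le C(\|\zeta_\mu\|+\mu)$.

For any $\sigma$ and any $\nu>p(\sigma)$, we have $\|\zeta_\mu\|^\nu\le Cr_\sigma(\zeta_\mu)\le C\mu$, and hence $\|\zeta\|^\nu\le C\mu$. So $p(\tau)\le p(\sigma)$ for all $\tau$ and $\sigma$. □

## 5. Sharpness of the Bounds

We begin with linear problems. Fix $\tau^*\in(0,4)$ and put $\ell:=(h(\tau^*);-1,-1)$. By Proposition 6, $\langle\ell,x^\tau\rangle$ is negative for $\tau<\tau^*$ and zero for $\tau=\tau^*$.

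For $\tau>\tau^*$, we have $\langle\ell,x\rangle>0$ on $S_\tau\setminus\{0\}$. Continuity and positive homogeneity then give

$$\|x\|\le C\big(\|\phi_\tau(x,Ax)_+\|+\langle\ell,x\rangle_+\big)\qquad(x\in R^3,\ \tau>\tau^*).\tag{16}$$

The first example has a matrix of the form $N^TN$, as do the test problems in [1]. It attains the bound of Proposition 10(i), and by Proposition 10(ii) it uses the fewest possible cones.

**Proposition 11.** *For each $\tau^*\in(0,4)$ there is an SOCCP on $K^3\times K^3$, with $F(\zeta)=\zeta$, $G(\zeta)=M\zeta+q$, and $M$ symmetric positive semidefinite, that has a unique solution and satisfies*

$$p_{\rm NR}=3,\qquad p(\tau)=4\ \text{ for }\tau<\tau^*,\qquad p(\tau)=3\ \text{ for }\tau>\tau^*.$$

*Proof.* Write $\zeta=(x,v)$ with $v=[a,u,b]$, and put $g=b+\langle\ell,x\rangle$. Let $G$ be the gradient of the convex quadratic

$$\tfrac12\langle x,Ax\rangle+\tfrac14(a-1)^2+\tfrac14g^2.$$

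Its blocks are

$$G_1=Ax+\tfrac12g\ell,\qquad G_2=[a-1,0,g].$$

The solutions of (1) are the minimizers of this quadratic on $K$. The only one is $\zeta^*=(0,[1,0,0])$.

*Upper bounds.* Let $\zeta$ be near $\zeta^*$, and put $r=r_\tau(\zeta)$. By Lemma 2(i), the numbers $a-1$, $b$, $g$ are at least $-Cr$, and

$$v\circ G_2=\big[a(a-1),\ \tfrac12(a-1+g)u,\ bg\big]\preceq Cre.$$

Using (6) and $v\succeq-Cre$, we obtain

$$|a-1|\le Cr,\qquad|gu|\le Cr,\qquad u^2\le C(|b|+r).\tag{17}$$

Furthermore,

$$\langle x,Ax\rangle+\tfrac12g^2+\tfrac12a(a-1)=\langle\zeta,G(\zeta)\rangle\le Cr.$$

Hence $\|x\|+|g|+|b|\le C\sqrt r$. By (17), $u^4\le Cr$. This proves $p(\tau)\le4$ for all $\tau$.

Now let $\tau>\tau^*$. We have $\|\phi_\tau(x,Ax)_+\|\le r+C|g|$ and $\langle\ell,x\rangle=g-b\le|g|+Cr$. So (16) gives $\|x\|+|b|\le C(|g|+r)$. By (17),

$$|u|^3\le C|u|(|g|+r)\le Cr.$$

This proves $p(\tau)\le3$.

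*Lower bounds.* Since $A$ is positive definite, there is a $\tilde x$ such that $(\tilde x,A\tilde x+\frac12\ell)$ is complementary. Orthogonality gives $\langle\ell,\tilde x\rangle\le0$. For $t\downarrow0$, take

$$x=t\tilde x,\qquad a=1,\qquad b=t(1-\langle\ell,\tilde x\rangle),\qquad u=\sqrt b.$$

Then $g=t$, and the first block is complementary. The vector $G_2=[0,0,t]$ is within $O(t^{3/2})$ of $t[b,-u,1]$, which is complementary to $v$. So $r_{\rm NR}=O(t^{3/2})$, while $\|\zeta-\zeta^*\|\ge\sqrt t$. Hence $p(\tau)\ge p_{\rm NR}\ge3$.

Finally, let $\tau<\tau^*$ and take

$$x=tx^\tau,\qquad a=1,\qquad b=-t\langle\ell,x^\tau\rangle>0,\qquad u=\sqrt b.$$

Now $g=0$, $G=(Ax,0)$, $v\in K^3$, and $x\in S_\tau$. Thus $r_\tau=O(t^2)$, while $\|\zeta-\zeta^*\|\ge\sqrt t/C$. Hence $p(\tau)\ge4$. □

Without monotonicity, a linear problem attains the factor 2 of Proposition 7.

**Proposition 12.** *On $K^3\times R_+$, let $F(\zeta)=\zeta$ and $G(x,t)=(Ax,-\langle\ell,x\rangle-t)$. The origin is the only solution. Its growth order is $2$ for $\tau\le\tau^*$ and $1$ for $\tau>\tau^*$.*

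*Proof.* Complementarity in the first block forces $x=0$, and then the second block forces $t=0$. Near the origin, Lemma 2(i) gives $-Cr_\tau\le t\le-\langle\ell,x\rangle+Cr_\tau$. For $\tau>\tau^*$, (16) therefore yields $\|x\|+|t|\le Cr_\tau$. Thus $p(\tau)=p_{\rm NR}=1$.

For $\tau\le\tau^*$, the residual at $(\varepsilon x^{\tau^*},0)$ is $O(\varepsilon^2)$. Together with Proposition 7, this gives $p(\tau)=2$. □

Our main result shows that, in two classes of nonlinear problems, Section 4 contains every restriction on a nonconstant growth order.

**Proposition 13.** *Let $P:(0,4)\to[1,\infty]$ be nonconstant, and put $P_0=\inf P$.*

(i) *$P$ is the growth order of a monotone SOCCP at an isolated solution if and only if $P$ is nonincreasing, $P_0\ge2$, and $\sup P\le P_0+1$.*

(ii) *$P$ is the growth order of a solvable SOCCP with the joint Cartesian $P$-property if and only if $P$ is nonincreasing, $P_0\ge2$, and $\sup P\le2P_0$.*

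*In both cases one can take $K=K^3\times R_+$ and $F(\zeta)=\zeta$. In (i), $G$ can be taken to be the gradient of a convex $C^2$ function.*

*Proof.* By Proposition 7, a nonconstant order rules out strict complementarity. Necessity then follows from Proposition 7, Lemma 8, and Proposition 10(i).

For sufficiency, write $\zeta=(x,1+w)$ with $x\in R^3$ and $w\in R$. We will perturb a problem of order $P_0$ on a sequence of small sets, each of which affects the order only below a chosen parameter value.

*Step 1: the perturbation.* Let $T$ be a countable dense subset of $(0,4)$ containing all discontinuities of $P$. Let $(t_j)$ be a sequence in $T$ that takes each value in $T$ infinitely often. Put $P_j=P(t_j)$ and $\xi_j=x^{t_j}$. Choose $\sigma_j\in(t_j,4)$ such that $\sigma_j-t_j\le1/j$ and $(t_j,\sigma_j]$ contains none of $t_1,\dots,t_j$.

By (15), $\xi_j\notin S_{\sigma_j}$. So there is an $\eta_j\in(0,1/3]$ with

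$$\|\phi_{\sigma_j}(x,y)_+\|\ge\eta_j\quad\text{whenever }\|x-\xi_j\|\le\eta_j,\ \|y-A\xi_j\|\le3\eta_j.\tag{18}$$

Fix a smooth $\chi:R^3\to[0,1]$, supported in the open unit ball, with $\chi(0)=1$. Fix also a smooth $\kappa:R\to[0,1]$, supported in some interval $(-L,L)$, with

$$\kappa(1)=1,\qquad|\kappa'(t)|\le\tfrac14,\qquad(|t|+1)|\kappa''(t)|\le\tfrac14.$$

Such a $\kappa$ is obtained by dilating a cutoff function that equals 1 near the origin.

Let $\Lambda\ge1$ be a large constant, depending only on $P_0,\chi,\kappa$, as specified in Step 2. For $d_j\in(0,1)$, put

$$\rho_j=j\Lambda d_j^{P_j/2},\qquad\varepsilon_j=\rho_j/\eta_j,\qquad B_j=\{(x,w):\|x-\varepsilon_j\xi_j\|\le\rho_j,\ |w|\le Ld_j\}.$$

On $B_j$ we have $2\rho_j\le\frac23\varepsilon_j\le\|x\|\le2\varepsilon_j$. Choose the $d_j$ successively so small that $d_j,\varepsilon_j\to0$, the sets $B_j$ are pairwise disjoint, and

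$$\varepsilon_j^2\le d_j^{P_j-1/j}.\tag{19}$$

The $B_j$ accumulate only at the origin. Define

$$\omega(x,w)=w-\sum_jd_j\,\chi\Big(\frac{x-\varepsilon_j\xi_j}{\rho_j}\Big)\kappa\Big(\frac w{d_j}\Big),\qquad\theta(t)=\frac{|t|^{P_0+1}}{P_0+1}.$$

Outside the $B_j$, we have $\omega=w$. On $B_j$,

$$\tfrac34\le\omega_w\le\tfrac54,\qquad|\omega\,\omega_{ww}|\le\tfrac14,\qquad|\omega|\le Cd_j,$$

$$\|\omega_x\|\le Cd_j/\rho_j,\qquad\|\omega_{xw}\|\le C/\rho_j,\qquad\|\omega_{xx}\|\le Cd_j/\rho_j^2.$$

Here and in Step 2, $C$ depends only on $P_0,\chi,\kappa$. Put $U(x,w)=\theta(\omega(x,w))$ and define

$$G=(Ax+U_x,\ U_w)\ \text{ in case (i)},\qquad G=(Ax,\ \theta'(\omega))\ \text{ in case (ii)}.$$

*Step 2: properties of $G$.* Write $\gamma=\theta''(\omega)\ge0$. Then $\theta'(\omega)=\gamma\omega/P_0$, and $\gamma\le Cd_j^{P_0-1}$ on $B_j$.

In case (i), the chain rule gives, on $B_j$,

$$\tfrac14\gamma\le U_{ww}\le2\gamma,\qquad\|U_{xw}\|\le C\gamma\frac{d_j}{\rho_j},\qquad\|U_{xx}\|\le C\gamma\frac{d_j^2}{\rho_j^2},\qquad\|U_x\|\le C\frac{d_j^{P_0+1}}{\rho_j}.$$

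Since $P_j\le P_0+1$, we have $d_j^{P_0+1}/\rho_j^2\le(j\Lambda)^{-2}$. So the first and second derivatives of $U$ tend to zero at the origin, and $U$ is $C^2$.

Consider the Hessian of $\frac12\langle x,Ax\rangle+U$ at a point of $B_j$, evaluated on a direction $(\delta x,\delta w)$. Completing the square in $\delta w$ shows that it is at least

$$\big(1-C\gamma d_j^2/\rho_j^2\big)\|\delta x\|^2\ge(1-C\Lambda^{-2})\|\delta x\|^2.$$

Take $\Lambda$ so large that this is nonnegative and that $\|U_x\|\le\rho_j$ on $B_j$. Outside the $B_j$, the Hessian is $\operatorname{diag}(A,\theta''(w))$. Hence $G$ is the gradient of a convex $C^2$ function.

In case (ii), the gradient of $\theta'(\omega)$ on $B_j$ has norm at most $C(d_j^{P_0}/\rho_j+d_j^{P_0-1})$. This tends to zero because $P_j\le2P_0$, so $G$ is $C^1$. The first block of $G$ is strongly monotone in $x$, and the second is strictly increasing in $w$ for fixed $x$. This gives the joint Cartesian $P$-property.

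In both cases, $\|G_1-Ax\|\le\rho_j\le\|x\|/2$ on $B_j$, and $G_1=Ax$ elsewhere. Therefore

$$\langle x,G_1\rangle\ge\tfrac12\|x\|^2.\tag{20}$$

A solution must have $x=0$, and then $G_2=\theta'(w)$ forces $w=0$. Thus $\zeta^*=(0,1)$ is the unique solution.

*Step 3: $p\ge P$.* At $(x,w)=(\varepsilon_j\xi_j,d_j)$ we have $\omega=0$ and $G=(Ax,0)$. If $\tau\le t_j$, then (15) and (19) give

$$r_\tau\le C\varepsilon_j^2\le C\|\zeta-\zeta^*\|^{P_j-1/j}.$$

Each value in $T$ recurs infinitely often, so

$$p(\tau)\ge\sup\{P(t):t\in T,\ t\ge\tau\}=P(\tau).$$

The equality holds because either $\tau\in T$ or $P$ is continuous at $\tau$.

*Step 4: $p\le P$.* Fix $\tau$ and $\nu>P(\tau)$. Let $\zeta$ be near $\zeta^*$, and put $r=r_\tau(\zeta)$. Lemma 2(i) and (20) give $\|x\|^2\le Cr$. Since $1+w$ is near 1, Lemma 2(i) also gives $|G_2|\le Cr$. As $\nu>2$, it remains to prove $|w|^\nu\le Cr$.

Outside the $B_j$, this follows from $|G_2|=|w|^{P_0}$. Suppose $(x,w)\in B_j$. We may assume that $j$ is large, and it suffices to show $d_j^\nu\le Cr$.

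*Case 1: $\tau>\sigma_j$.* We have $\|G_1-\varepsilon_jA\xi_j\|\le3\rho_j$. By (18) and homogeneity, $\|\phi_{\sigma_j}(x,G_1)_+\|\ge\rho_j$. Proposition 4 and $P_j\le2P_0$ give

$$r\ge\frac{4-\tau}4\rho_j\ge\frac{4-\tau}4d_j^{P_0}\ge\frac{4-\tau}4d_j^\nu.$$

*Case 2: $\tau\le\sigma_j$.* We claim that $P_j\le\nu$ for all large $j$ of this kind. This is clear if $\tau\le t_j$. Suppose instead that $t_j<\tau\le\sigma_j$. If $\tau\in T$, this happens for only finitely many $j$, by the choice of $\sigma_j$. If $\tau\notin T$, then $P$ is continuous at $\tau$ and $\tau-t_j\le1/j$, which proves the claim. Consequently,

$$d_j^\nu\le d_j^{P_j}\le\rho_j^2\le\|x\|^2\le Cr.$$

Thus $p(\tau)\le\nu$ for every $\nu>P(\tau)$. □

For example, $P(\tau)=3-\tau/4$ is the growth order of a convex program in four variables. For that one problem, every increase of $\tau_2$ strictly improves the exponent, so no member of the class (2) is best. A step function with values 3 and 2 attains the largest monotone gain, the factor $3/2$.

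## 6. Conclusions

Under the joint uniform Cartesian $P$-property, the exponent of Chi, Wan, and Hao is optimal at every solution that is not strictly complementary, for every choice of parameters. Outside that hypothesis, $\tau_2$ can change the local exponent, but only if both $F_i$ and $G_i$ vanish at the solution in a block of dimension at least three. A larger $\tau_2$ never gives a worse exponent. Proposition 13 lists all nonconstant growth orders for monotone problems and for problems with the joint Cartesian $P$-property.

These results concern local error bounds and do not estimate the iteration counts reported in [1]. Propositions 11 and 12 show that the dependence on $\tau_2$ is already present for linear data. We have not determined all the growth orders that linear data can produce.
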